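# Shuffling Squares the Sample Complexity of SGD over Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling is the usual remedy for temporal dependence in training data, and over i.i.d. data it has no effect on one pass of stochastic gradient descent (SGD). We show that over dependent data it can be polynomially harmful. We study convex Lipschitz losses in the $\phi$-mixing model in which Ma, Chen, Zhou, Ji and Liang (2022) compared subsampling and mini-batching. For summable mixing coefficients, SGD in arrival order needs $\Theta(\epsilon^{-2})$ samples. We prove that SGD in uniformly random order needs $\Theta(\epsilon^{-4})$, even with the best non-increasing step sizes, averaging weights and number of steps. Under classical $\phi$-mixing, a full shuffled pass still needs $\epsilon^{-4+o(1)}$ samples for every positive summable profile, however fast it decays. In that model early stopping helps: for coefficients $k^{-\theta}$ with $\theta>1$, the best achievable complexity is $\widetilde\Theta(\epsilon^{-2-1/(1+\theta)})$. A polynomial loss occurs already for overlapping windows of an i.i.d. sequence.

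## 1 Introduction

When consecutive samples are dependent, the stochastic gradient is biased, because the current iterate carries information about the next sample. Agarwal and Duchi (2013) bounded this bias by mixing coefficients. Ma et al. (2022) asked how the sampling scheme changes the resulting sample complexity, and obtained improved bounds for periodic subsampling and for consecutive mini-batches.

Both of these schemes preserve the order of the stream. When the data can be stored, the common practice is instead to permute them. Shuffling discards nothing, and it makes consecutive samples almost independent. One might therefore expect it to be at least as good as arrival order. This suggests the following question.

- **Q:** *What is the sample complexity of one pass of SGD over a dependent stream that has been shuffled?*

We find that it can be the square of the complexity in arrival order. In arrival order, only the last few samples say much about the next one, and they have had little time to move the iterate. After shuffling, the neighbors of the next sample were typically processed long ago. The iterate has then had time to reach a point that looks good on the unused training samples and is bad for the population. Thus SGD overfits although it uses no sample twice.

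### 1.1 Our Contributions

We study the problem
$$\min_{w\in\mathcal W} f(w):=\mathbb E_{\xi\sim\mu}[F(w;\xi)], \tag{P}$$
where the losses are convex and Lipschitz and $\mu$ is the marginal law of a stationary stream. Table 1 summarizes the results.

First, we consider the mixing model of Ma et al., which constrains one future sample at a time. We determine the complexity of shuffled SGD up to constants for all geometric profiles and for algebraic profiles with $\theta>1/2$. The lower bound uses a stream whose coefficients vanish from lag two onward.

Second, we consider classical $\phi$-mixing, which constrains the whole future. The exponent $4$ persists for a full pass. For the best tuned algorithm and a summable algebraic profile, we obtain the exact exponent $2+1/(1+\theta)$.

**Table 1.** Worst-case sample complexity, uniformly in the dimension. A full pass uses the best constant step size and averages all iterates. The last two columns are our contribution.

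| Dependence model | Profile $\phi(k)$ | Arrival order | Shuffled, full pass | Shuffled, best schedule |
|---|---|---|---|---|
| One-sample | $e^{-k^\theta}$, or $k^{-\theta}$ with $\theta>1$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| One-sample | $k^{-\theta}$, $\frac12<\theta\le1$ | $\widetilde O(\epsilon^{-1-1/\theta})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| Classical | $e^{-k^\theta}$ | $\Theta(\epsilon^{-2})$ | $\epsilon^{-4+o(1)}$ | $\widetilde\Theta(\epsilon^{-2})$ |
| Classical | $k^{-\theta}$, $\theta>1$ | $\Theta(\epsilon^{-2})$ | $\widetilde\Theta(\epsilon^{-4})$ | $\widetilde\Theta(\epsilon^{-2-\frac1{1+\theta}})$ |
| Windows of fixed length $n\ge2$ | $0$ for $k\ge n$ | $\Theta(\epsilon^{-2})$ | $\Omega(\epsilon^{-4+3/n})$ | $\Theta(\epsilon^{-2})$ |

### 1.2 Related Work

**SGD over dependent data.** Duchi et al. (2012), Agarwal and Duchi (2013) and Ma et al. (2022) analyze algorithms that follow the order of the stream. So do the recent papers of Fort et al. (2026), on mirror descent, and An et al. (2026), on subsampling and mini-batching for nonconvex problems. Bresler et al. (2020) show that experience replay can help for least squares with Markovian data. We know of no earlier result showing that shuffling a mixing stream worsens the population rate.

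**Overfitting in stochastic convex optimization.** The closest results concern i.i.d. data. Koren et al. (2022) prove an $N^{-1/4}$ lower bound on the *empirical* error of one pass over $N$ samples, while the population rate remains $N^{-1/2}$. Vansover-Hager et al. (2025) prove a population lower bound of order $\min\{1,\eta\sqrt T+1/(\eta T)\}$ for $T$ steps of size $\eta$. It applies after *two or more* passes, or after order $N\log N$ steps with replacement. Imitating such reuse by repeating each sample of a stream makes the mixing coefficients large throughout the repetition. Our bounds hold within one pass, for a fixed and arbitrarily small profile.

**Borrowed techniques.** Steering a gradient method with a nonsmooth maximum comes from Bassily et al. (2020) and Amir et al. (2021). Storing past samples in the iterate comes from Koren et al. (2022), Schliserman et al. (2024) and Livni (2024). Penalties built from almost orthogonal vectors are due to Feldman (2016). Our upper bounds use exchangeability as in Shamir (2016), comparison with the population trajectory as in Amir et al. (2022), and blocking as in Yu (1994).

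## 2 Formulation and Assumptions

**Assumption 2.1.** The set $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter at most $R$. Each $F(\cdot;\xi)$ is convex and $G$-Lipschitz on an open convex neighborhood of $\mathcal W$.

Ma et al. also assume convex sample losses in their regret analysis. We normalize $G=R=1$. An instance with $G,R\le K$ is normalized by passing to $F(Kw;\xi)/K^2$ on $\mathcal W/K$. This preserves step sizes and divides errors by $K^2$. We write $w^*$ for a minimizer and $\Delta(w)=f(w)-f(w^*)$.

**Dependent data.** The stream $(\xi_i)_{i\in\mathbb Z}$ is stationary, with values in a standard Borel space, and $\mathcal F_t=\sigma(\xi_i:i\le t)$. A *profile* is a non-increasing function $\phi:\mathbb N\to[0,2]$ tending to zero.

**Definition 2.2.** A stream belongs to the *one-sample* class $\mathcal P(\phi)$ if, for every $k\ge1$,
$$2d_{\rm TV}\big(\mathbb P(\xi_k\in\cdot\mid\mathcal F_0),\mu\big)\le\phi(k)\quad\text{a.s.}$$
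It belongs to the *classical* class $\mathcal P_{\rm cl}(\phi)$ if the same bound holds between the conditional and unconditional laws of $(\xi_k,\xi_{k+1},\dots)$.

The first definition is that of Ma et al. The second is that of Ibragimov (1962), up to the factor $2$. We have $\mathcal P_{\rm cl}(\phi)\subset\mathcal P(\phi)$. In either class, an $\mathcal F_t$-measurable function $\psi(\cdot)$ with $\|\psi\|\le B$ satisfies
$$\Big\|\mathbb E[\psi(\xi_{t+k})\mid\mathcal F_t]-\int\psi\,d\mu\Big\|\le B\phi(k). \tag{1}$$
Set
$$\Phi_\tau=1+\sum_{k<\tau}\phi(k),\qquad \Gamma=1+\sum_{j\ge0}2^{j/2}\phi(2^j).$$
Then $\Gamma<\infty$ for every summable profile, and for $k^{-\theta}$ with $\theta>1/2$.

**Shuffled SGD.** Let $\pi$ be a uniform permutation of $\{1,\dots,N\}$, independent of the stream, and put $z_t=\xi_{\pi(t)}$. For a measurable choice of subgradients $g$, the algorithm is
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta_t g(w_t;z_t)\big),\qquad \widehat w=\sum_{s=1}^{N+1}a_sw_s. \tag{2}$$
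A *schedule* consists of deterministic steps $\eta_1\ge\dots\ge\eta_N>0$ and weights $a_s\ge0$ summing to one. This includes the last iterate, suffix averaging and early stopping, which amounts to random subsampling. A *full pass* has a constant step $\eta$ and $a_s=1/N$ for $s\le N$.

**Sample complexity.** An instance consists of a stream together with $d,\mathcal W,F,g$ and $w_1$. The *error* of a schedule over a class of streams is the infimum of those $\epsilon$ for which $\mathbb P(\Delta(\widehat w)>\epsilon)\le0.01$ on every instance. The sample complexity is the least $N$ for which an allowed schedule has error at most $\epsilon$. Bounds in expectation give bounds on the error by Markov's inequality.

Hard instances may depend on $N$ and on the schedule. The letter $c$ denotes positive absolute constants.

## 3 Complexity of SGD in Arrival Order

Our benchmark is a routine sharpening of the arguments of Duchi et al. (2012) and Agarwal and Duchi (2013).

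**Proposition 3.1.** Run a full pass with $z_t=\xi_t$ on a stream in $\mathcal P(\phi)$. For every $\tau\in\mathbb N$,
$$\mathbb E\Delta(\widehat w)\le\frac1{2\eta N}+\eta\Phi_\tau+\phi(\tau).$$

For summable $\phi$, this gives complexity $O(\epsilon^{-2})$, which is optimal already for i.i.d. data. For $\phi(k)=k^{-\theta}$ with $\theta\le1$, taking $\tau\asymp\epsilon^{-1/\theta}$ and $\eta\asymp\epsilon/\Phi_\tau$ gives $\widetilde O(\epsilon^{-1-1/\theta})$.

## 4 Complexity of Shuffled SGD under One-Sample Mixing

**Theorem 4.1.** Let $\phi(1)>0$, and let $N$ be sufficiently large in terms of $\phi(1)$.

1. Every schedule has error at least $c\sqrt{\phi(1)}\,N^{-1/4}$ over $\mathcal P(\phi)$.
2. If $\Gamma<\infty$, the full pass with $\eta=\Gamma^{-1/2}N^{-3/4}$ satisfies $\mathbb E\Delta(\widehat w)\le9\sqrt\Gamma\,N^{-1/4}$ over $\mathcal P(\phi)$.
3. For $\eta=N^{-1/2}$, there is an instance in $\mathcal P(\phi)$ on which the shuffled full pass has $\Delta(\widehat w)\ge c$ with probability at least $1/2$. On the same instance, arrival order gives $\mathbb E\Delta(\widehat w)\le4/\sqrt N$.

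**Corollary 4.2.** If $\phi(1)>0$ and $\Gamma<\infty$, shuffled SGD has sample complexity $\Theta(\epsilon^{-4})$ over $\mathcal P(\phi)$, both for a full pass and for the best schedule.

When $\phi(1)=0$, the data are i.i.d. So the exponent jumps from $2$ to $4$ as soon as any dependence is allowed, even if $\phi(2)=0$. All our hard instances have dimension polynomial in $N$ and work for every choice of subgradients.

## 5 Complexity of Shuffled SGD under Classical Mixing

The stream behind Theorem 4.1 exploits the one-sample definition: two adjacent samples jointly reveal a long stretch of the past. Classical mixing rules this out, but a full pass remains almost as slow.

**Theorem 5.1.** Let $N\ge256$ and $2\le k\le N$. Every shuffled full pass has error at least
$$c\sqrt{\phi(k)/k}\;N^{-\frac14-\frac3{4k}}$$
over $\mathcal P_{\rm cl}(\phi)$.

Since $k$ is arbitrary, this and Theorem 4.1(2) give complexity $\epsilon^{-4+o(1)}$ for every everywhere positive profile with $\Gamma<\infty$. For such algebraic profiles, $k=\lceil\ln N\rceil$ gives $\widetilde\Theta(\epsilon^{-4})$.

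The stream need not be contrived. A *window stream of length $n$* has the form $\xi_i=(\zeta_i,\dots,\zeta_{i-n+1})$ with i.i.d. tokens $\zeta_i$. It is a Markov chain that mixes exactly in $n$ steps.

**Theorem 5.2.** Fix $n\ge2$. For all large $N$, every shuffled full pass has error at least $cN^{-n/(4n-3)}$ over window streams of length $n$. Its sample complexity is therefore $\Omega(\epsilon^{-4+3/n})$.

In contrast with Theorem 4.1, early stopping helps under classical mixing. The next result determines by how much.

**Theorem 5.3.**

1. Let $\phi$ be summable, $N\ge12k$ and $m=\lfloor N/(12k)\rfloor$. Use $\eta=m^{-1/2}$ and $\widehat w=\frac1m\sum_{t\le m}w_t$. On every instance in $\mathcal P_{\rm cl}(\phi)$, there is an event $A$ with $\mathbb P(A)\ge1-6\phi(k)$ and
$$\mathbb E[\Delta(\widehat w)\mathbf 1_A]\le\frac{12}{\sqrt m}+\frac{24\Gamma}{\sqrt N}+9\Phi_k\frac{\phi(k)}k.$$
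2. Let $\phi(k)=k^{-\theta}$ with $\theta>0$. There is $c_\theta>0$ such that, for all large $N$, every schedule has error at least $c_\theta(\ln N)^{-\theta-2}N^{-\frac{\theta+1}{2\theta+3}}$ over $\mathcal P_{\rm cl}(\phi)$.

Taking $k=\lceil(\ln N)^{1/\theta}\rceil$ or $k=\lceil N^{1/(2\theta+3)}\rceil$ in part 1 gives the upper bounds in the following corollary.

**Corollary 5.4.** With the best schedule, the sample complexity of shuffled SGD over $\mathcal P_{\rm cl}(\phi)$ is

- $\widetilde\Theta(\epsilon^{-2})$ if $\phi(k)=e^{-k^\theta}$ with $\theta>0$;
- $\widetilde\Theta(\epsilon^{-2-1/(1+\theta)})$ if $\phi(k)=k^{-\theta}$ with $\theta>1$.

For window streams, $k=n$ gives $O(\epsilon^{-2})$.

The proofs rest on three ingredients.

- **Membership tests.** Suppose the samples used so far can distinguish an unused training sample from a fresh draw. Lemma B.1 turns any such test into a convex loss on which SGD overfits.
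- **Arbitrary schedules.** Lemma B.2 shows that an accurate schedule must put substantial weight on late steps. That weight is the quantity that drives overfitting in Lemma B.1.
- **Decoupling a nonnegative loss.** Ordinary blocking costs $\phi(k)$. We first make the excess loss nonnegative, so that its variance is controlled by its mean. This lowers the cost to $\phi(k)/k$ and yields the exponent $2+1/(1+\theta)$.

## 6 Conclusion

The arrival order of dependent data protects SGD from overfitting, and shuffling removes this protection. In the one-sample model the sample complexity is squared. Under classical mixing it is nearly squared unless the pass is cut short or reweighted.

These are worst-case results for nonsmooth losses, single-sample updates and data-independent schedules. We have not determined the exponent for $\theta\le1/2$, the best-schedule classical exponent for $\theta\le1$, or the exact full-pass exponent for a fixed window length. Smooth losses and shuffled mini-batches also remain to be studied.

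---

**Notation.** Throughout the appendices, $h_t=(z_1,\dots,z_t)$. The sequence $(z_1,\dots,z_N)$ is exchangeable. We use the standard regret bound for a constant step, which holds for every sequence of convex $1$-Lipschitz losses:
$$\frac1m\sum_{t\le m}[F(w_t;z_t)-F(w^*;z_t)]\le\frac1{2\eta m}+\frac\eta2. \tag{3}$$

## A Proof of Proposition 3.1

Let $u(w;\xi)=\Delta(w)-F(w;\xi)+F(w^*;\xi)$ and $s_0=\max\{1,t-\tau+1\}$. Write
$$u(w_t;\xi_t)=u(w_{s_0};\xi_t)+\sum_{s=s_0}^{t-1}[u(w_{s+1};\xi_t)-u(w_s;\xi_t)].$$
The point $w_{s_0}$ is $\mathcal F_{t-\tau}$-measurable, so the first term has mean at most $\phi(\tau)$ by (1). The points $w_s,w_{s+1}$ are $\mathcal F_s$-measurable and at most $\eta$ apart. Hence the $s$-th summand has mean at most $\eta\phi(t-s)$. Average over $t$, add (3), and use convexity of $f$. ∎

## B Proofs of the Lower Bounds

### B.1 Key Lemmas

Fix a schedule, $\lambda\in(0,1]$ and $1\le t_0\le N$. Let $I=\{t_0+1,\dots,N\}$, and suppose that $\eta_t\le\lambda$ on $I$. For $t\in I$ and $J\subseteq I$, define
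$$\rho_t=\eta_t\sum_{s>t}a_s\prod_{t<r<s}(1-\lambda\eta_r),\qquad \rho(J)=\sum_{t\in J}\rho_t,\qquad H_s=\sum_{t_0<t<s}\eta_t.$$
Telescoping and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ give
$$\lambda\rho(I)=\sum_sa_s\Big(1-\prod_{t_0<r<s}(1-\lambda\eta_r)\Big)\ge\frac12\sum_sa_s\min\{1,\lambda H_s\}. \tag{4}$$

A *labeled stream* takes values in a finite set $Z$. Each sample carries a label in $\mathbb Z_M$, where $M=2N^3$, and the labels along the stream are i.i.d. uniform. A *history* is a sequence of at most $N$ elements of $Z$.

A *test* is a function $\chi(h,z)\in\{0,1\}$ of a history and a sample. It has *power* $p>0$ if $\mu\{z:\chi(h,z)=1\}\ge p$ for every $h$. Its *false alarm rates* are
$$q_t=\mathbb P(\chi(h_t,z_{t+1})=1)\quad(t<N),\qquad q_N=0.$$

**Lemma B.1 (From tests to overfitting).** Consider a labeled stream and a test of power $p$. Let $J\subseteq I$ satisfy $\rho(J)\ge1/N$, and let
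$$Q\ge\max\Big\{\sqrt{|J|},\ 8\frac{\rho(I)}{\rho(J)}\sum_{t\in J}q_t\Big\}.$$
There is an instance on this stream, of dimension polynomial in $N$ and $\log|Z|$, such that for every choice of subgradients
$$\mathbb P\Big(\Delta(\widehat w)\ge\frac{p\,\rho(J)}{100\,Q}\Big)\ge\frac12.$$

*Proof.* **Step 1: encoding histories.** Let $\alpha=1/(16N^2)$. Take $M$ mutually orthogonal blocks of coordinates, one for each label. To each nonempty history $h$, assign a unit vector $v_h$ in the block of its last label, so that $|\langle v_h,v_{h'}\rangle|\le\alpha$ for $h\ne h'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with blocks of dimension $O(\alpha^{-2}N\log|Z|)$.

Next, choose distinct positive numbers $\kappa(z)$, $z\in Z$. Writing $hz$ for concatenation, define
$$y_\emptyset=0,\qquad y_{hz}=(1-\gamma\eta_t)y_h+\eta_t\kappa(z),\quad t=|h|+1.$$
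For $h=(z_1,\dots,z_n)$, this gives
$$y_h=\sum_{t\le n}\eta_t\kappa(z_t)\prod_{t<r\le n}(1-\gamma\eta_r).$$
The $t$-th product has degree exactly $n-t$ in $\gamma$, so different histories give different polynomials. Fix $0<\gamma<\min\{1,1/\eta_1\}$ at which all $y_h$ are distinct. Then multiply $\kappa$ by a small constant so that
$$0\le y_h\le\tfrac1{10},\qquad \kappa(z)\le\min\Big\{\tfrac1{10},\ \frac{p\rho(J)}{8Q}\Big\}.$$

**Step 2: the loss.** Let $w=(x,y)$, $\mathcal W=\{\|x\|\le2\}\times[-1,1]$ and $w_1=0$. Define $F=F_{\rm mem}+F_{\rm pen}+\frac\lambda2\|x\|^2$, where
$$F_{\rm mem}(w;z)=\max_{|h|<N}\Big\{\gamma\big(y_hy-\tfrac12y_h^2\big)-\mathbf 1\{|h|+1\in J\}\langle v_{hz},x\rangle\Big\}-\kappa(z)y,$$
$$F_{\rm pen}(w;z)=\frac1Q\max_S\sum_{h\in S}\big(\langle v_h,x\rangle-2\alpha\big).$$
Here $S$ ranges over sets of at most $|J|$ nonempty histories that have distinct last labels and satisfy $\chi(h,z)=1$. The empty set is allowed.

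Both functions are maxima of affine functions. Their Lipschitz constants are at most $1.1$ and $\sqrt{|J|}/Q\le1$, respectively. Thus Assumption 2.1 holds with $G=R=5$. Also $F(0;z)=0$.

**Step 3: the trajectory.** With probability at least $3/4$, the $N$ training labels are distinct. On this event, we show by induction that
$$w_s=(x_s,y_{h_{s-1}}),\qquad x_s=\sum_{t\in J,\,t<s}\beta_{t,s}v_{h_t},\qquad \|x_s\|^2\le2$$
for some coefficients $\beta_{t,s}$. Note that the vectors $v_{h_t}$ are orthonormal.

The block of the label of $z_s$ is still zero, so $\langle v_{hz_s},x_s\rangle=0$ for every $h$. Moreover,
$$y_hy-\tfrac12y_h^2=\tfrac12y^2-\tfrac12(y-y_h)^2.$$
Hence the unique maximizer in $F_{\rm mem}(w_s;z_s)$ is $h_{s-1}$, and the gradient of $F_{\rm mem}$ is
$$\big(-\mathbf 1\{s\in J\}v_{h_s},\ \gamma y_{h_{s-1}}-\kappa(z_s)\big).$$

If $h\notin\{h_t:t\in J,\,t<s\}$, then $\langle v_h,x_s\rangle\le\sqrt2\alpha<2\alpha$. So a maximizing set $S$ contains only histories $h_t$ with $\beta_{t,s}\ge2\alpha$. Every subgradient $u_s$ of $F_{\rm pen}$ therefore satisfies
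$$u_s=\sum_{t\in J,\,t<s}\vartheta_{t,s}v_{h_t},\qquad 0\le\vartheta_{t,s}\le\frac{\chi(h_t,z_s)}Q,\qquad\langle u_s,x_s\rangle\ge0,\qquad\|u_s\|\le1.$$
Before projection, the new $y$-coordinate is $y_{h_s}$, and
$$x_{s+1}=(1-\lambda\eta_s)x_s+\eta_s\mathbf 1\{s\in J\}v_{h_s}-\eta_su_s. \tag{5}$$
For $s\le t_0$, all terms vanish. For $s>t_0$, the vector $v_{h_s}$ is orthogonal to $x_s$ and $u_s$, and $\eta_s\le\lambda$. Thus
$$\|x_{s+1}\|^2\le2(1-\lambda\eta_s)+2\eta_s^2\le2.$$
The projection is inactive, and the induction is complete.

**Step 4: the population loss.** Write the $x$-part of $\widehat w$ as $\sum_{t\in J}\widehat\beta_tv_{h_t}$. Sum the coefficients in (5), unroll the recursion, and average with the weights $a_s$. This gives
$$\sum_{t\in J}\widehat\beta_t\ge\rho(J)-E,\qquad E:=\frac1Q\sum_{s\in I}\rho_s\sum_{t\in J,\,t<s}\chi(h_t,z_s).$$
By exchangeability, $\mathbb E\chi(h_t,z_s)=q_t$ for $s>t$. Hence $\mathbb E[E]\le\rho(J)/8$. With probability at least $1/2$, the labels are distinct and $E\le\rho(J)/2$.

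Fix such an outcome, and let $z\sim\mu$ be fresh. In $F_{\rm pen}$, take
$$S=\{h_t:t\in J,\ \widehat\beta_t>2\alpha,\ \chi(h_t,z)=1\}.$$
In $F_{\rm mem}$, take $h=\emptyset$, recalling that $1\notin J$. Since $2\alpha N\le\rho(J)/8$,
$$f(\widehat w)\ge\frac pQ\sum_{t\in J}(\widehat\beta_t-2\alpha)_+-\max_z\kappa(z)\ge\frac{p\rho(J)}Q\Big(\frac12-\frac18-\frac18\Big).$$
Finally, $f(w^*)\le f(0)=0$, and normalization divides the error by $25$. ∎

**Lemma B.2 (Late steps are necessary).** Let $\lambda\in(0,1]$, $L=\lceil36/\lambda^2\rceil\le N$ and $t_0=\max\{L,\#\{t:\eta_t>\lambda\}\}$. Then either $\rho(I)\ge1/(4\lambda)$, or the schedule has error at least $c\lambda$ over i.i.d. streams.

*Proof.* Since the steps are non-increasing, $\eta_t\le\lambda$ on $I$. Take $\mathcal W=[-1,1]$, $w_1=0$ and $F(w;z)=zw$. Let the samples be i.i.d. signs with mean $\sigma=\lambda/100$. Then $\Delta(w)=\sigma(1+w)$. By Pinsker's inequality, any $L$ signs are within total variation $\sigma\sqrt{L/2}<1/20$ of fair signs.

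We first show that $\mathbb P(w_s\ge0)\ge1/5$ for $s\le t_0+1$. If $s-1\le L$, this follows because $w_s$ is an odd function of at most $L$ signs.

Otherwise $t_0>L$, so the last $L$ steps before $s$ all exceed $\lambda$. Let $X=\sum\eta_tz_t$, summed over these steps. By induction, their composition maps $w$ to the projection of $w-X$ onto a subinterval of $[-1,1]$ that depends only on these signs. If $|X|\ge2$, this map is constant on $[-1,1]$.

Erdős (1945) showed that a fair signed sum of $L$ numbers of size at least $\lambda$ lies in a given half-open interval of length $2\lambda$ with probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le L^{-1/2}$. So, for fair signs,
$$\mathbb P(|X|<2)\le\lceil2/\lambda\rceil L^{-1/2}\le\tfrac12.$$
By symmetry, the map is a nonnegative constant with probability at least $1/4$ for fair signs. For our signs the probability is at least $1/5$, as claimed.

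For $s>t_0+1$, let $w_s'$ continue from $w_{t_0+1}$ with fresh fair signs. Couple each of them to differ from the true sign with probability $\sigma/2$. Since projection is nonexpansive, $\mathbb E|w_s-w_s'|\le\sigma H_s$. Monotonicity in the starting point and symmetry give $\mathbb P(w_s'\ge0)\ge1/10$. As $1+w_s\ge0$, we conclude that for every $s$,
$$\mathbb E(1+w_s)\ge\tfrac1{10}\big(1-\min\{1,\lambda H_s\}\big).$$
If $\rho(I)<1/(4\lambda)$, then (4) gives $\mathbb E(1+\widehat w)\ge1/20$. Since $0\le1+\widehat w\le2$, we get $\mathbb P(1+\widehat w>1/50)\ge0.015$. Normalization changes the error only by a constant factor. ∎

**Lemma B.3 (Full pass).** Suppose a labeled stream has a test of power $p$, and $\sum_{t>N-j}q_t\le2\sqrt j$ for an integer $16\le j<N$. Over this stream and i.i.d. streams, every full pass has error at least $c\epsilon$, where $\epsilon=\sqrt p\,j^{3/4}/N$.

*Proof.* We distinguish three ranges of $\eta$.

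If $\eta\ge\epsilon$, take $F(w;z)=zw$ on $[0,1]$, with i.i.d. signs satisfying $\mathbb P(z=-1)=1/4$. Then $\Delta(w)=w/2$, and $w_{t+1}\ge\epsilon$ whenever $z_t=-1$. The fraction $\frac1N\#\{t<N:z_t=-1\}$ has mean above $1/5$. It therefore exceeds $1/10$ with probability at least $1/10$, and in that case $\Delta(\widehat w)\ge\epsilon/20$.

If $\eta\le1/(2N\epsilon)$, take $F(w;z)=\epsilon w$ on $[0,1]$ with $w_1=1$. All iterates are at least $1/2$, so $\Delta(\widehat w)\ge\epsilon/2$.

In the remaining range, take $\lambda=\epsilon$ and $t_0=N-j$. At least $j/4$ indices $s\le N$ have $\lambda H_s\ge\epsilon\eta j/2\ge j/(4N)$. By (4),
$$\rho(I)\ge\frac{j^2}{32N^2\epsilon}\ge\frac1N.$$
Lemma B.1 with $J=I$ and $Q=16\sqrt j$ gives error at least $cpj^{3/2}/(N^2\epsilon)=c\epsilon$. ∎

### B.2 Proof of Theorem 4.1(1) and (3)

Let $b=\phi(1)/2$. Take mutually independent variables $\zeta_i$ uniform on $\mathbb Z_M$, $K_i$ uniform on $\mathbb Z_M^N$, and $b_i\sim{\rm Bernoulli}(b)$. Define a stationary stream, with labels $\zeta_i$ and keys $K_i$, by
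$$\xi_i=\Big(\zeta_i,\ K_i,\ b_i,\ b_i\cdot\big[K_{i-1}+(\zeta_{i-1},\dots,\zeta_{i-N})\big]\Big).$$
Given all variables with index at most $i-2$, the key $K_{i-1}$ is uniform, so $\xi_i$ has law $\mu$. Given those with index at most $i-1$, it can be coupled to a draw from $\mu$ unless $b_i=1$. So the mixing coefficient is at most $\phi(1)$ at lag one and is zero afterward. In particular, the stream lies in $\mathcal P(\phi)$.

**The test.** For each ordered pair of samples in $h$, subtract the key of the first from the last field of the second. Collect the entries of the resulting vectors, of which there are at most $N^3$. Set $\chi(h,z)=1$ exactly when the label of $z$ is not among them. This test has power $1/2$.

**False alarms.** Condition on $\pi(t+1)=i$, where $2\le t<N$. The used indices form a uniform $t$-subset of the other $N-1$ indices. To the right of $i$ there are $\lfloor(N-i)/2\rfloor$ disjoint pairs $\{l-1,l\}$. If both members of such a pair are used and $b_l=1$, then $\zeta_i$ is recovered and the test returns $0$. Each pair succeeds with probability at least $r=bt(t-1)/N^2$.

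The indicators of a uniform subset are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative non-increasing functions of disjoint groups of indicators, the mean of the product is at most the product of the means. After integrating out the independent $b_l$, this gives
$$q_t\le\frac1N\sum_{i=1}^N(1-r)^{\lfloor(N-i)/2\rfloor}\le\frac{2N}{bt(t-1)},\qquad\text{so}\qquad\sum_{t>t_0}q_t\le\frac{2N}{bt_0}. \tag{6}$$

**Part 1.** Apply Lemma B.2 with $\lambda=\sqrt b\,N^{-1/4}$. If the error is at least $c\lambda$, we are done. Otherwise $\rho(I)\ge1/(4\lambda)$. Since $t_0\ge36\sqrt N/b$, the sum in (6) is at most $\sqrt N/18$. Lemma B.1 applies with $J=I$ and $Q=\sqrt N$. It gives error at least $1/(800\lambda\sqrt N)\ge\lambda/800$.

**Part 3.** Take $\lambda=\eta=N^{-1/2}$ and $t_0=\lceil N/2\rceil$. Then (4) gives $\rho(I)\ge c\sqrt N$, and the sum in (6) is at most $4/b$. Apply Lemma B.1 with $J=I$ and $Q=\sqrt N$. The bound in arrival order is Proposition 3.1 with $\tau=2$, applied to the profile $(2,0,0,\dots)$. ∎

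### B.3 Proof of Theorems 5.1 and 5.3(2)

Fix $k\le N$ with $\phi(k)>0$, and let $b=\phi(k)/(2k)$. With independent uniform labels $\zeta_i$ and flags $b_i\sim{\rm Bernoulli}(b)$, define
$$\xi_i=\big(\zeta_i,\ b_i,\ b_i\cdot(\zeta_{i-1},\dots,\zeta_{i-k})\big).$$
Thus a flagged sample quotes the preceding $k$ labels.

For $n\ge1$, replace all $\zeta_i$ with $i\le0$ by independent copies. This produces a copy of $(\xi_n,\xi_{n+1},\dots)$ that is independent of $\mathcal F_0$. It differs from the original only if $b_i=1$ for some $n\le i\le k$. That event is independent of $\mathcal F_0$. Its probability is at most $\phi(k)/2\le\phi(n)/2$ if $n\le k$, and is zero otherwise. Hence the stream lies in $\mathcal P_{\rm cl}(\phi)$.

Let $\chi(h,z)=1$ exactly when $z$ is flagged and quotes no label of a sample in $h$. Since $kN/M\le1/2$, this test has power $p=b/2=\phi(k)/(4k)$.

A training sample with index $i>k$ can trigger the test only if its $k$ predecessors are all unused. Therefore $q_t\le(1-t/N)^k+bk/N$. As $bk\le1$,
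$$(1-t_1/N)^k\le1/N\quad\Longrightarrow\quad\sum_{t>t_1}q_t\le2. \tag{7}$$

**Theorem 5.1.** The claim is trivial if $\phi(k)=0$. Otherwise take $j=\lfloor N^{1-1/k}\rfloor$, so that $16\le j<N$. Then (7) applies with $t_1=N-j$, and Lemma B.3 gives the claim.

**Theorem 5.3(2).** Apply Lemma B.2 with $\lambda=N^{-(\theta+1)/(2\theta+3)}$. We may assume that $\rho(I)\ge1/(4\lambda)$. Split $I$ into at most $\log_2N$ dyadic intervals. One of them, $J=(t_1,2t_1]\cap I$ with $\lambda^{-2}\le t_1<N$, satisfies $\rho(J)\ge\rho(I)/\log_2N$.

Use the stream above with $k=\lceil(N/t_1)\ln N\rceil$, which is at most $N$ for large $N$. By (7), Lemma B.1 applies with $Q=\sqrt{t_1}\ge16\log_2N$. The error is at least
$$c_\theta\Big(\frac{t_1}{N\ln N}\Big)^{\theta+1}\frac1{\lambda\sqrt{t_1}\ln N}\ \ge\ \frac{c_\theta(\lambda^2N)^{-\theta-1}}{(\ln N)^{\theta+2}}=\frac{c_\theta\lambda}{(\ln N)^{\theta+2}}.$$
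The inequality holds because the left side increases with $t_1$. ∎

### B.4 Proof of Theorem 5.2

Let $k=n-1$. Take tokens uniform on $\mathbb Z_M$, and give $\xi_i$ the label $\zeta_i$. Set $\chi(h,z)=1$ exactly when $z$ shares no token with any sample in $h$. This test has power $1/2$, since $n^2N/M\le1/2$.

A training sample with index in $(k,N-k]$ can trigger the test only if all its $2k$ overlapping neighbors are unused. Hence $q_t\le(1-t/N)^{2k}+2k/N$. For $j=\lfloor N^{4k/(4k+1)}\rfloor$ and large $N$,
$$\sum_{t>N-j}q_t\le j(j/N)^{2k}+2k\le2\sqrt j.$$
The i.i.d. instances of Lemma B.3 are realized on window streams by losses that read only $\zeta_i$. That lemma gives error at least $cj^{3/4}/N\ge cN^{-n/(4n-3)}$. ∎

## C Proofs of the Upper Bounds

### C.1 Key Lemma

**Lemma C.1.** Let the stream lie in $\mathcal P(\phi)$, with $\Gamma<\infty$. Let $\psi$ be a deterministic function with $\|\psi\|\le1$, and let $Y=\psi-\int\psi\,d\mu$. If the vector $e$ is a function of $h_{t-1}$, then
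$$|\mathbb E\langle Y(z_t),e\rangle|\le\Gamma\sqrt{\frac2{N-t+1}}\ \big(\mathbb E\|e\|^2\big)^{1/2}.$$

*Proof.* By (1), $Y(\xi_i)=\sum_{k\ge0}Y_{i,k}$ in $L^2$, where
$$Y_{i,k}=\mathbb E[Y(\xi_i)\mid\mathcal F_{i-k}]-\mathbb E[Y(\xi_i)\mid\mathcal F_{i-k-1}].$$
The $L^2$ norm $\delta_k$ of $Y_{i,k}$ does not depend on $i$. Orthogonality in $k$ gives $\delta_0\le1$ and $\sum_{k\ge l}\delta_k^2\le\phi(l)^2$. Applying Cauchy–Schwarz on dyadic ranges, we get $\sum_k\delta_k\le\Gamma$.

For fixed $k$, the $Y_{i,k}$ are orthogonal in $i$. Hence $\mathbb E\|\sum_{i\le N}Y(\xi_i)\|^2\le\Gamma^2N$. It follows that $\mathbb E\langle Y(z_s),Y(z_{s'})\rangle\le\Gamma^2/(N-1)$ for $s\ne s'$.

Put $n=N-t+1$ and $\bar Y=\frac1n\sum_{s\ge t}Y(z_s)$. Then
$$\mathbb E\|\bar Y\|^2\le\frac1n+\frac{n-1}n\cdot\frac{\Gamma^2}{N-1}\le\frac{2\Gamma^2}n.$$
By exchangeability, $\mathbb E\langle Y(z_t),e\rangle=\mathbb E\langle\bar Y,e\rangle$. Cauchy–Schwarz finishes the proof. ∎

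### C.2 Proof of Theorem 4.1(2)

Let $\bar g(w)=\int g(w;z)\,d\mu(z)$, which is a subgradient of $f$. Define the deterministic sequence
$$\bar w_1=w_1,\qquad\bar w_{t+1}=\Pi_{\mathcal W}(\bar w_t-\eta\bar g(\bar w_t)),$$
and put $e_t=w_t-\bar w_t$. Nonexpansiveness of the projection and monotonicity of subgradients give
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\langle g(\bar w_t;z_t)-\bar g(\bar w_t),e_t\rangle+4\eta^2.$$
Let $r^2=\max_t\mathbb E\|e_t\|^2$. Summing and applying Lemma C.1, we obtain
$$r^2\le4\sqrt2\,\eta\Gamma\sqrt N\,r+4\eta^2N.$$
Thus $r\le8\eta\Gamma\sqrt N$. Apply (3) to the sequence $\bar w_t$ with loss $f$, and use that $f$ is $1$-Lipschitz:
$$\mathbb E\Delta(\widehat w)\le\frac1{2\eta N}+\frac\eta2+8\eta\Gamma\sqrt N.$$
For the stated $\eta$, this is at most $9\sqrt\Gamma N^{-1/4}$. ∎

### C.3 Proof of Theorem 5.3(1)

**Step 1: a nonnegative excess loss.** Every subgradient of $f$ at $w^*$ is the mean of a measurable selection from $\partial F(w^*;\cdot)$ (Rockafellar and Wets, 1982). By optimality of $w^*$, we can choose a selection $g^*$ whose mean $\bar g^*$ satisfies $\langle\bar g^*,w-w^*\rangle\ge0$ on $\mathcal W$. Define
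$$D(w;z)=F(w;z)-F(w^*;z)-\langle g^*(z)-\bar g^*,w-w^*\rangle.$$
This function is convex in $w$, takes values in $[0,3]$, and has $\mu$-mean $\Delta(w)$.

For $s>m$, convexity and exchangeability, followed by (3) and Lemma C.1, give
$$\mathbb ED(\widehat w;z_s)\le\frac1m\sum_{t\le m}\mathbb ED(w_t;z_t)\le\frac1{\sqrt m}+\frac{2\Gamma}{\sqrt N}. \tag{8}$$

**Step 2: unused intervals.** Take $\lfloor N/(3k)\rfloor$ disjoint intervals of length $3k$ in $\{1,\dots,N\}$. Let $n$ be the number that contain none of $\pi(1),\dots,\pi(m)$. Then
$$n\ge\frac N{3k}-1-m\ge\frac N{6k}.$$
Let $X_1,\dots,X_n$ be the data in the middle thirds of these unused intervals. Let $P_k$ be the law of $k$ consecutive samples, and set
$$\mathcal G=\sigma(\pi,h_m),\qquad\beta_j=d_{\rm TV}\big(\mathbb P(X_j\in\cdot\mid\mathcal G),P_k\big).$$

Fix $\pi$, and let $U$ and $V$ be the data to the left and right of the $j$-th unused interval. By classical mixing, consecutive laws in the list
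$$P_{U,X_j,V},\qquad P_{U,X_j}\otimes P_V,\qquad P_U\otimes P_k\otimes P_V,\qquad P_{U,V}\otimes P_k$$
are within total variation $\phi(k)/2$, after matching coordinates. Since $h_m$ is a function of $(U,V)$, we get $\mathbb E[\beta_j\mid\pi]\le\frac32\phi(k)$.

Put $\bar\beta=\frac1n\sum_j\beta_j$ and $A=\{\bar\beta\le1/4\}$. By Markov's inequality, $\mathbb P(A)\ge1-6\phi(k)$.

**Step 3: decoupling.** Let $S(w;X)$ be the average of $D(w;\cdot)$ over a block $X$ of length $k$. For fixed $w$, the variance of $D(w;\xi_0)$ is at most $3\Delta(w)$. Applying (1) to $D-\frac32$ bounds the covariance at lag $l$ by $\frac32\phi(l)\Delta(w)$. Hence, under $P_k$, the average $S$ has mean $\Delta(w)$ and variance at most $3\Phi_k\Delta(w)/k$.

Condition on $\mathcal G$, which fixes $\widehat w$, and write $\Delta=\Delta(\widehat w)$. The measure
$$\nu_j=\big(P_k-\mathbb P(X_j\in\cdot\mid\mathcal G)\big)_+$$
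is dominated by $P_k$ and has mass $\beta_j$. Since $S\ge0$, Cauchy–Schwarz gives
$$\mathbb E[S(\widehat w;X_j)\mid\mathcal G]\ge\Delta-\int S\,d\nu_j\ge\Delta-\beta_j\Delta-\sqrt{\frac{3\Phi_k\beta_j\Delta}k}\ge\Big(\frac34-\beta_j\Big)\Delta-\frac{3\Phi_k\beta_j}k.$$
Nonnegativity of $D$ and the bound $nk\ge N/6$ also give
$$\frac1n\sum_jS(\widehat w;X_j)\le\frac6N\sum_{s>m}D(\widehat w;z_s).$$
Averaging over $j$, we conclude that
$$\frac12\Delta\,\mathbf 1_A\le\frac6N\sum_{s>m}\mathbb E[D(\widehat w;z_s)\mid\mathcal G]+\frac{3\Phi_k\bar\beta}k.$$
Take expectations, and use (8) and $\mathbb E\bar\beta\le\frac32\phi(k)$. ∎
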